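# The Limits of Rounded Psd Inequalities for Stable Sets: Stability Number Three and Sequential Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giandomenico and Letchford showed that the *rounded psd* inequalities for the cut polytope imply, by projection, all web and antiweb inequalities for the stable set polytope, together with certain sequential liftings of them. We determine how far the lifting result extends. All sequential liftings of a web or antiweb inequality are implied if and only if its right hand side is at most two.

The failure at three is polynomial, and we find its exponent. On graphs with $n$ vertices and stability number three, the rounded psd bound is at most $1+(4n)^{1/3}$. We construct such graphs on which it is $\Omega(n^{1/3}/\log^3 n)$, even after adding all *gap* inequalities and all valid inequalities for the cut polytope that involve at most $n^{1/3}$ vertices. The exponent $1/3$ also governs the worst violation of a lifted 7-hole inequality. The construction combines recent Ramsey graphs of Bradač with the point–plane incidence theorem of Rudnev.

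**Key words.** Stable set problem – Cut polytope – Gap inequalities – Sequential lifting – Ramsey graphs

## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ vertices. Its *stability number* $\alpha(G)$ is the largest size of a set of pairwise non-adjacent vertices, and STAB($G$) is the convex hull of the incidence vectors of all such *stable* sets. This polytope is a projection of a face of the cut polytope on $V\cup\{0\}$. Every family of valid inequalities for the cut polytope therefore gives a relaxation of STAB($G$) (see Laurent, Poljak & Rendl [12]).

Giandomenico & Letchford [8] studied the relaxation given by the rounded psd inequalities. They proved that it satisfies the web and antiweb inequalities of Trotter [18], and hence the clique, odd hole and odd antihole inequalities. They also proved that the implied inequalities are closed under two special forms of sequential lifting, and they asked which other known inequalities are implied. The first candidates are the remaining sequential liftings, which include the lifted odd hole inequalities of Padberg [16]. One can also ask whether it helps to use the stronger gap inequalities, which are mentioned in [8] but not pursued.

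We prove the following.

- If $\alpha(G)\le3$, the rounded psd bound on $\alpha(G)$ is at most $1+(4n)^{1/3}$ (Theorem 1).
- For every large $n$ there is a graph with $\alpha(G)=3$ whose rounded psd bound is $\Omega(n^{1/3}/\log^3n)$. This remains true when all gap inequalities, and all valid inequalities for the cut polytope on at most $n^{1/3}$ vertices, are added (Theorem 2).
- All sequential liftings of a web or antiweb inequality with right hand side at most two are implied by the rounded psd inequalities. Each fixed web or antiweb inequality with a larger right hand side has liftings, to graphs with at most $n$ vertices, that the gap relaxation violates by a factor $\Omega(n^{1/3}/\log^3n)$. For right hand side three, the exponent is best possible (Theorem 3).

The second result is the main one. Its difficulty is that a single point must satisfy infinitely many inequalities, with no restriction on their coefficients or support. We reduce them all to an eigenvalue bound and one estimate on the distribution of edges.

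Section 2 recalls the relaxations, the earlier bounds and the geometric tools. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 applies them to lifting, and Section 6 concludes.

## 2. Review of Known Results

We write $b(S)=\sum_{i\in S}b_i$, and $\chi^S$ for the incidence vector of $S$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $J$ is the all-ones matrix. Logarithms are natural unless a base is shown.

### 2.1. The relaxations

Let $y_{ij}$, for $0\le i<j\le n$, be the cut variables. Given $b_0,\dots,b_n$ with sum $\sigma$, consider
$$\sum_{0\le i<j\le n}b_ib_jy_{ij}\le(\sigma^2-\gamma^2)/4 .$$
With $\gamma=0$ this is a *psd* inequality. With integer $b_i$, and with $\gamma\in\{0,1\}$ of the same parity as $\sigma$, it is a *rounded psd* inequality. The rounded psd inequalities imply the psd ones (see [8]). The *gap* inequalities of Laurent & Poljak [11] use the largest valid value, $\gamma=\min_{S\subseteq V}|\sigma-2b(S)|$.

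Put $x_i=y_{0i}$. Let $Z$ be the symmetric matrix with $z_{ii}=x_i$ and $z_{ij}=(x_i+x_j-y_{ij})/2$. The face that projects onto STAB($G$) is given by the *edge equations* $z_{ij}=0$ for $\{i,j\}\in E$. With $b=(b_1,\dots,b_n)$, $s=(\sigma-\gamma)/2$ and $t=(\sigma+\gamma)/2$, the inequality above becomes
$$b^TZb-(s+t)\,b^Tx+st\ \ge\ 0. \tag{1}$$
The psd inequalities have $s=t$. The remaining rounded psd inequalities have $b$ and $s$ integral and $t=s+1$.

Call a real triple $(b,s,t)$ with $s\le t$ *admissible* if no subset sum $b(S)$, including $b(\emptyset)=0$, lies strictly between $s$ and $t$. All three families come from admissible triples. We use three sets, each consisting of the diagonals $x$ of the matrices $Z$ that satisfy the edge equations and some further conditions:

- For RP($G$), we impose all rounded psd inequalities.
- For GAP($G$), we impose (1) for all admissible triples.
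- For $\mathrm{GAP}_k(G)$, we also require each principal submatrix of $Z$ of order at most $k$ to be a convex combination of matrices $\chi^S(\chi^S)^T$ with $S$ stable.

The last conditions are the *exact subgraph constraints* (see Gaar & Rendl [6]). They imply every valid inequality for the cut polytope that involves at most $k$ vertices of $V$. We have
$$\mathrm{STAB}(G)\subseteq \mathrm{GAP}_k(G)\subseteq \mathrm{GAP}(G)\subseteq \mathrm{RP}(G).$$
The *rounded psd bound* is $\max\{x(V):x\in\mathrm{RP}(G)\}$.

An admissible triple stays admissible when coordinates are deleted. Hence a point of $\mathrm{GAP}(G)$ or $\mathrm{GAP}_k(G)$, padded with zeroes, lies in the same relaxation of any graph that has $G$ as an induced subgraph.

Suppose that $Z$ satisfies the conditions for RP($G$). For any clique $C$ and any $i\notin C$, we then have
$$Z\succeq xx^T,\qquad Z\ge0,\qquad x(C)\le1,\qquad \sum_{j\in C}z_{ij}\le x_i. \tag{2}$$
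The first condition is (1) with $s=t=b^Tx$. The others follow from the triples $(e_i+e_j,0,1)$, $(\chi^C,1,1)$ and $(\chi^C-e_i,0,1)$. The last of these is the type of inequality used in [8, Lemma 1].

### 2.2. Earlier bounds

For graphs with $\alpha(G)=2$, the largest value of the Lovász theta bound is $\Theta(n^{1/3})$ (Kashin & Konyagin [10], Alon [1]). These examples do not survive rounding, because the rounded psd bound is exact on them (Proposition 1 below). For $\alpha(G)=3$, Alon & Kahale [2] proved that the theta bound, and therefore the rounded psd bound, is $O(n^{1/2})$.

The closest lower bound that we know is due to Georgiou, Magen & Tourlakis [7]. They showed that the semidefinite relaxation of vertex cover has integrality gap $2-o(1)$ after all *hypermetric* inequalities, the rounded psd inequalities with $\sigma=1$, are added. Their graphs have unbounded stability number. We know of no earlier polynomial lower bound for RP($G$) or GAP($G$) when the stability number is bounded. In that case the problem can be solved by enumeration, so the usual $\mathcal{NP}$-hardness results do not apply.

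We will also use the theorem of Motzkin & Straus [15]. If $A$ is the adjacency matrix of a graph $H$ on $V$, then
$$u^T(A+I)u\ge u(V)^2/\alpha(H)\qquad\text{for all }u\ge0. \tag{3}$$

### 2.3. Points and planes

Let $q$ be an odd prime. The projective space PG($3,q$) has $\nu=q^3+q^2+q+1$ points and equally many planes. Each point lies on $\delta=q^2+q+1$ planes, and two points lie on $q+1$ common planes. Put $\rho=\delta/\nu$, so that $1/(2q)\le\rho\le1/q$. The point–plane incidence matrix $N$ has all line sums equal to $\delta$ and satisfies $NN^T=q^2I+(q+1)J$. Therefore
$$\|N-\rho J\|=q. \tag{4}$$

Let $\iota(P,Q)$ be the number of incidences between a set $P$ of points and a set $Q$ of planes. By (4),
$$\iota(P,Q)\le |P||Q|/q+q\sqrt{|P||Q|}. \tag{5}$$
If each point of $P$ lies on fewer than $|Q|/(4q)$ planes of $Q$, then applying (4) to $\chi^Q$ gives $|P|(\rho|Q|/2)^2\le q^2|Q|$. In that case
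$$|P||Q|\le16q^4. \tag{6}$$

For small sets we need a much deeper estimate.

**Rudnev's theorem** [17, Theorem 3]. *If $|Q|\le\min\{|P|,q^2\}$ and no line lies in more than $k$ planes of $Q$, then $\iota(P,Q)=O(|P|\sqrt{|Q|}+k|P|)$, with an absolute implied constant.*

## 3. Upper Bounds

Right hand sides one and two are handled by an argument of Lovász & Schrijver [13], which we include for completeness.

**Proposition 1.** *Let $c^Tx\le\beta$ be valid for STAB($G$), where $c$ is non-negative and integral and $\beta\in\{1,2\}$. Then it is valid for RP($G$).*

*Proof.* Let $c_i>0$, and consider the non-neighbours of $i$ that have positive coefficients. If $c_i=\beta$, there are none. Otherwise $c_i=1$ and $\beta=2$, and they form a clique with all coefficients equal to one. In both cases (2) gives $(Zc)_i\le\beta x_i$. Hence $(c^Tx)^2\le c^TZc\le\beta\,c^Tx$. □

**Theorem 1.** *If $\alpha(G)\le3$, then $x(V)\le1+(4n)^{1/3}$ for all $x\in\mathrm{RP}(G)$.*

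*Proof.* We use only (2) and the edge equations. After deleting vertices, we may assume that all $x_i$ are positive. Let $H$ be the complement of $G$. Since $H$ contains no $K_4$, the common $H$-neighbours of the ends of an edge of $H$ form a clique of $G$.

Define a matrix $M$ by $m_{ii}=0$ and $m_{ij}=z_{ij}/x_i$ for $i\ne j$. It is non-negative and supported on the edges of $H$. By (2), the entries of any row sum to at most one over any clique of $G$.

We first show that
$$\sum_jm_{ij}^2\le2\qquad\text{for all } i. \tag{7}$$
Give each $H$-neighbour $j$ of $i$ the weight $m_{ij}$. Among these vertices, repeatedly select a heaviest remaining one, say $j$, and remove it together with its remaining $H$-neighbours. The removed set consists of $j$ and a clique of $G$, so it has weight at most two. Its contribution to (7) is therefore at most $2m_{ij}$. The selected vertices form a clique of $G$, and (7) follows.

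By (7), we have $\operatorname{tr}M^2=\sum m_{ij}m_{ji}\le\sum m_{ij}^2\le2n$. Next, the inequality of the arithmetic and geometric means gives
$$3\,m_{ij}m_{jk}m_{ki}\le m_{ij}^2m_{jk}+m_{jk}^2m_{ki}+m_{ki}^2m_{ij}.$$
Summing over the ordered triangles of $H$, we obtain
$$\operatorname{tr}M^3\le\sum_{i,j}m_{ij}^2\sum_{k\in N_H(i)\cap N_H(j)}m_{jk}\le2n .$$

Let $D=\operatorname{Diag}(x)$. The matrix $M+I$ is similar to the psd matrix $D^{-1/2}ZD^{-1/2}$. The eigenvalues $\theta_1\ge\theta_2\ge\cdots$ of $M$ are therefore real and at least $-1$. The test vector $D^{1/2}\mathbf 1$ shows that $\theta_1+1\ge\mathbf 1^TZ\mathbf 1/x(V)\ge x(V)$. Finally,
$$\theta_1^3\le\sum_i\theta_i^2(\theta_i+1)=\operatorname{tr}M^3+\operatorname{tr}M^2\le4n. \qquad □$$

## 4. Lower Bounds

This section proves that the exponent in Theorem 1 cannot be reduced, even for a much stronger relaxation.

**Theorem 2.** *For every sufficiently large $n$, there are a graph $G$ with $n$ vertices and $\alpha(G)=3$, and a point $x\in\mathrm{GAP}_{n^{1/3}}(G)$, such that $x(V)=\Omega(n^{1/3}/\log^3n)$.*

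### 4.1. A criterion for satisfying all gap inequalities

In the next lemma, one may think of $A$ as the adjacency matrix of the complement of $G$. Condition (8) is an eigenvalue bound. Condition (9) says that a set which sends many edges to a much smaller set must itself span many edges.

**Lemma 1.** *Let $A$ be a symmetric matrix with entries in $[0,1]$ that vanishes on the diagonal and on the edges of $G$. Let $0<\rho\le1$ and $1\le\lambda\le K$. Suppose that*
$$b^TAb\ge\rho\,b(V)^2-\lambda\|b\|^2 \tag{8}$$
*for all $b\in\mathbb R^V$, and that*
$$2u^TAw\le u^TAu+K\big(w(V)+\|w\|^2\big) \tag{9}$$
*for all $w\ge0$ and all $u\in[0,2]^V$ with $u(V)\le8\lambda/\rho$. Then the point with all coordinates equal to $\mu=\rho/(12K)$ lies in $\mathrm{GAP}_K(G)$.*

*Proof.* Put $\varepsilon=1/(4K)$ and $Z=\mu(I+\varepsilon A)$. The edge equations hold.

For the exact subgraph constraint on a set $S$ with $|S|\le K$, give each pair $\{i,j\}\subseteq S$ the weight $\mu\varepsilon A_{ij}$. Give each singleton $\{i\}\subseteq S$ the weight $\mu(1-\varepsilon\sum_{j\in S}A_{ij})$. These weights are non-negative, are supported on stable sets, and sum to at most $\mu|S|\le1$. Giving the remaining weight to the empty set yields the required convex combination.

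Now let $(b,s,t)$ be admissible. Let $\Phi$ be the left hand side of (1), and put $m=\mu\,b(V)$. Since $\varepsilon\lambda\le1$ and $\varepsilon\rho=3\mu$, condition (8) gives
$$\Phi\ge3m^2-(s+t)m+st. \tag{10}$$
This is non-negative if $s=t$. If $s<t$, then $s\ge0$ or $t\le0$, because zero is a subset sum. Replacing $(b,s,t)$ by $(-b,-t,-s)$ if necessary, and scaling, we may assume that $0\le s<t=1$.

If $s\ge1/2$, the quadratic in (10) has negative discriminant. If $s<1/2\le m$, then $3m^2\ge(1+s)m$. So we may assume that $s<1/2$ and $m<1/2$. We have
$$\Phi/\mu=\sum_ib_i(b_i-1)+\varepsilon\,b^TAb+s(1-m)/\mu, \tag{11}$$
and the last term is at least $s$.

By admissibility, each entry of $b$ in $(0,1)$ is at most $s$. Add these entries one at a time. If a partial sum is at most $s$, the next one is at most $2s<1$, and hence again at most $s$. Their total is therefore at most $s$, and they contribute at least $-s$ to the sum in (11).

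Write $b=u+v$, where $u$ retains the entries of $b$ in $[0,2]$ and $v$ retains the others. Put $w_i=\max\{-b_i,0\}$. An entry $b_i>2$ contributes at least $b_i^2/2$ to the sum in (11), and a negative entry contributes $w_i^2+w_i$. Hence
$$\Phi/\mu\ge\|v\|^2/2+w(V)+\varepsilon\,b^TAb .$$
It now suffices to prove that
$$b^TAb\ge-2K\|v\|^2-4K\,w(V). \tag{12}$$

Put $U=u(V)$, and suppose first that $U\le8\lambda/\rho$. Since $v\ge-w$, conditions (8) and (9) give
$$b^TAb\ge u^TAu-2u^TAw+v^TAv\ge-Kw(V)-K\|w\|^2-\lambda\|v\|^2 .$$
This implies (12), because $\|w\|\le\|v\|$.

Suppose next that $U>8\lambda/\rho$. Since $\|u\|^2\le2U$, condition (8) gives
$$b^TAb\ge\rho\,b(V)^2-2\lambda U-\lambda\|v\|^2 .$$
If $w(V)\le U/2$, then $b(V)\ge U/2$, and so $\rho\,b(V)^2\ge2\lambda U$. Otherwise $2\lambda U\le4\lambda w(V)$. In both cases (12) holds. □

### 4.2. The graph

A *flag* of PG($3,q$) is a pair $(a,\pi)$ in which the point $a$ lies on the plane $\pi$. Given a sequence of flags $(a_i,\pi_i)$, define a graph $H$ on the indices by joining $i<j$ when
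$$a_i\in\pi_j\quad\text{and}\quad a_j\notin\pi_i .$$
This construction is from Bradač [5]. It gives $K_4$-free graphs with nearly optimal Ramsey properties, whose existence was first proved by Mattheus & Verstraete [14].

To see that $H$ has no $K_4$, suppose that four flags, numbered $1,\dots,4$ in order, are pairwise adjacent. For $j=2,3,4$, the plane $\pi_{j-1}$ contains $a_1,\dots,a_{j-1}$ but not $a_j$. The four points therefore span the space. This is impossible, since they all lie on $\pi_4$.

Call two distinct indices $i,j$ *mutual* if $a_i\in\pi_j$ and $a_j\in\pi_i$. The count used for part (iii) below is that of [5], which builds on Alon & Rödl [3]. We give it in full because we need (i) and (ii) to hold at the same time.

**Lemma 2.** *Let $q$ be a sufficiently large prime, and put $L=\lceil2400\,q\log^2q\rceil$. There is a sequence of between $q^3/33$ and $q^3$ flags such that:*

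*(i) its points are distinct, and so are its planes;*

*(ii) each index is mutual with at most $q$ others;*

*(iii) $\alpha(H)<L$.*

*Proof.* Call a sequence of flags, with repetitions allowed, *free* if its graph has no edges. We first count the free sequences of length $L$.

Fix a free sequence. For each plane $\tau$, let $W(\tau)$ be the intersection of the planes $\pi_i$ with $a_i\in\tau$, or the whole space if there are none. For $r=0,\dots,3$, let $Q_r$ be the set of planes $\tau$ for which $W(\tau)$ is non-empty and has codimension $r$. A flag $(a,\pi)$ extends the sequence to a free one exactly when $a\in W(\pi)$. In that case $\pi\in Q_r$ for some $r$.

For each $r$, choose $\ell=\ell(r)\le r$ with $|Q_\ell|$ as large as possible. Call an extension $(a,\pi)$ with $\pi\in Q_r$ *exceptional* if either

- (a) $\pi$ contains $W(\tau)$ for at least $|Q_\ell|/(8q)$ planes $\tau\in Q_\ell$, or
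- (b) $a$ lies on fewer than $|Q_\ell|/(4q)$ planes of $Q_\ell$.

Fix $r$ with $Q_r\neq\emptyset$. A subspace of codimension $\ell$ lies in at most $2q^{\ell-1}$ planes, so at most $16q^\ell$ planes satisfy (a). Each such plane in $Q_r$ allows at most $2q^{3-r}$ points $a$. This gives at most $32q^3$ extensions of type (a).

By (6), the set $P$ of points satisfying (b) has $|P||Q_r|\le|P||Q_\ell|\le16q^4$. By (5), there are at most $20q^3$ extensions of type (b). Summing over $r$, we find at most $208q^3$ exceptional extensions.

For any other extension, at least $|Q_\ell|/(8q)$ planes $\tau\in Q_\ell$ satisfy both $a\in\tau$ and $W(\tau)\not\subseteq\pi$. When the flag is appended, these planes leave $Q_0\cup\dots\cup Q_\ell$. This union is non-empty, has size at most $4|Q_\ell|$, and never gains members. Its size is thus multiplied by at most $1-1/(32q)$. Since there are four values of $\ell$, a free sequence has at most $4(1+32q\log\nu)\le400q\log q$ non-exceptional steps.

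The total number of flags is $\nu\delta$, which lies between $q^5$ and $q^6$. Choosing first which steps are exceptional, we see that the number of free sequences of length $L$ is at most
$$2^L(208q^3)^L\,q^{2400q\log q}\le(1200q^3)^L .$$

Now draw $h=\lfloor q^3/16\rfloor$ flags independently and uniformly. The expected number of stable sets of size $L$ in $H$ is at most
$$\binom hL\left(\frac{1200}{q^2}\right)^L\le\left(\frac{1200\,e\,q}{L}\right)^L=o(1).$$

Call an index *bad* if it shares its point or its plane with another index, or if it is mutual with more than $q$ others. The first event has probability at most $2h/\nu\le1/8$. For the second, fix a flag $(a,\pi)$. The number of flags $(a',\pi')$ with $a'\in\pi$ and $a\in\pi'$ is $\delta+(\delta-1)(q+1)\le\delta(q+2)$. The expected number of indices mutual with a given one is therefore at most $h(q+2)/\nu\le q/8$. By Markov's inequality, the second event also has probability at most $1/8$.

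It follows that, with probability at least $1/2-o(1)$, property (iii) holds and at most half of the indices are bad. Deleting the bad indices completes the proof. □

### 4.3. Verifying the criterion

We first remove the side conditions from Rudnev's theorem.

**Lemma 3.** *There is an absolute constant $C_0$ such that, for every odd prime $q$ and all sets $P$ of points and $Q$ of planes in PG($3,q$),*
$$\iota(P,Q)\le C_0\left(|P|\sqrt{|Q|}+q|Q|+|P||Q|/q\right).$$
*The same holds with the roles of points and planes exchanged.*

*Proof.* If $|P|\le|Q|$ or $|P|\ge q^2$, the bound follows from (5). So assume that $0<|Q|<|P|<q^2$, and put $k=\sqrt{|Q|}$.

As long as some line lies in more than $k$ of the remaining planes, remove all the remaining planes through that line. This happens at most $k$ times. A point off a line lies on only one plane through the line. A removed group of $g$ planes therefore has at most $|P|+(q+1)g$ incidences with $P$, and all the removed planes together have at most $k|P|+(q+1)|Q|$. By Rudnev's theorem, the other planes have $O(k|P|)$ incidences.

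The last statement follows by projective duality. □

*Proof of Theorem 2.* Choose a prime $q$ with $n^{1/3}/2\le q\le n^{1/3}$. Let $H$ be given by Lemma 2, with vertex set $V=\{1,\dots,n_0\}$ and adjacency matrix $A$. Let $G$ be the complement of $H$, so that $\alpha(G)\le3$. We apply Lemma 1 with $\rho=\delta/\nu$.

*Condition (8).* Let $B_{ij}=1$ if $a_i\in\pi_j$, and $B_{ij}=0$ otherwise. By (i), $B$ is a submatrix of $N$ up to the order of rows and columns. Hence $\|B-\rho J\|\le q$.

Let $\Delta$ be the strictly upper triangular part of $B-\rho J$. We bound its norm by the standard dyadic argument. Group the positions $i<j$ according to the highest binary digit in which $i-1$ and $j-1$ differ. Each group is a union of rectangular blocks with disjoint row sets and disjoint column sets, and each block has norm at most $q$. Thus $\|\Delta\|\le q\lceil\log_2n_0\rceil$.

Let $R$ be the symmetric 0–1 matrix of mutual pairs. By (ii), $\|R\|\le q$. Since
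$$A=\rho(J-I)+\Delta+\Delta^T-R,$$
condition (8) holds with $\lambda=1+q+2q\lceil\log_2n_0\rceil=O(q\log q)$.

*Condition (9).* Let $w\ge0$ and $u\in[0,2]^V$, with $U=u(V)\le8\lambda/\rho\le16q\lambda$. If $U\le4L$, then $2u^TAw\le8L\,w(V)$, and (9) holds for any $K\ge8L$.

Suppose that $U>4L$. By (3) and (iii),
$$u^TAu\ge U^2/L-2U\ge U^2/(2L). \tag{13}$$
We have $A\le B+B^T$ entrywise. By (i) and the two forms of Lemma 3, all sets $S,T\subseteq V$ therefore satisfy
$$(\chi^S)^TA\chi^T\le2C_0\left(|S|\sqrt{|T|}+q|T|+|S||T|/q\right).$$
Take $S=\{i:u_i>\xi\}$ and $T=\{i:w_i>\eta\}$, and integrate over $0\le\xi\le2$ and $\eta\ge0$. This gives
$$2u^TAw\le4C_0U\Lambda+4C_0(2q+U/q)\,w(V), \tag{14}$$
where $\Lambda=\int_0^\infty|\{i:w_i>\eta\}|^{1/2}\,d\eta$. Let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the entries of $w$. By the Cauchy–Schwarz inequality,
$$\Lambda=\sum_jw_{(j)}\big(\sqrt j-\sqrt{j-1}\big)\le\|w\|\sqrt{1+\log n_0}.$$
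Also, $4C_0U\Lambda\le U^2/(2L)+8C_0^2L\Lambda^2$. Combining these bounds with (13) and (14), we obtain
$$2u^TAw\le u^TAu+8C_0^2L(1+\log n_0)\|w\|^2+4C_0(2q+16\lambda)\,w(V).$$
So (9) holds with $K=C_1q\log^3q$ for an absolute constant $C_1$. For large $q$, this $K$ exceeds both $\lambda$ and $n^{1/3}$.

Lemma 1 now gives a point of $\mathrm{GAP}_K(G)$ with
$$x(V)=\frac{n_0\rho}{12K}=\Omega\!\left(\frac q{\log^3q}\right).$$
Add $n-n_0$ vertices that are adjacent to all other vertices, and pad $x$ with zeroes. The stability number is still at most three. By Proposition 1, it equals three once $x(V)>2$. □

### 4.4. Larger stability numbers

If the stability number may be a large constant, a crude use of Lemma 1 already gives an exponent close to one. We use a theorem of Alon & Szegedy [4]: for every $r$ there is a $k$ such that, for all large $d$, the space $\mathbb R^d$ contains $d^r$ unit vectors, any $k+1$ of which include an orthogonal pair.

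**Proposition 2.** *For every $\epsilon>0$ there is a $k$ such that, for all large $n$, some graph $G$ with $n$ vertices and $\alpha(G)\le k$ has a point $x\in\mathrm{GAP}(G)$ with $x(V)=\Omega(n^{1-\epsilon})$.*

*Proof.* Take an integer $r\ge2/\epsilon$, put $d=\lceil n^{1/r}\rceil$, and choose $n$ such vectors $v_i$. Let $G$ join the orthogonal pairs. Put $A_{ii}=0$ and $A_{ij}=(v_i^Tv_j)^2$ for $i\ne j$.

Then $b^T(A+I)b$ is the squared Frobenius norm of $\sum_ib_iv_iv_i^T$. This is a $d\times d$ matrix of trace $b(V)$, so (8) holds with $\rho=1/d$ and $\lambda=1$. Condition (9) holds with $K=16d$, because $u^TAw\le u(V)w(V)$. Lemma 1 gives $x(V)=n/(192d^2)$. □

## 5. Sequential Lifting

Let $F$ be a graph with $\alpha(F)=\beta$. Its *rank inequality* is $x(V(F))\le\beta$. The odd hole, odd antihole, web and antiweb inequalities all have this form.

Suppose that $F$ is an induced subgraph of $\tilde G$. A *sequential lifting* treats the other vertices of $\tilde G$ in some order. Each receives the coefficient $\beta-\beta'$, where $\beta'$ is the largest total coefficient of a stable set among its non-neighbours in $F$ or already treated. The result is a valid inequality $c^Tx\le\beta$ with integer coefficients between $0$ and $\beta$. If the rank inequality induces a facet of STAB($F$), the lifted one induces a facet of STAB($\tilde G$) [16].

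The next lemma places the graphs of Section 4 inside such liftings.

**Lemma 4.** *Let $\alpha(G)\le k\le\beta=\alpha(F)$. There is a graph $\tilde G$ with $|V(F)|+k|V(G)|$ vertices, containing $F$ and $G$ as induced subgraphs, such that $x(V(\tilde G))\le\beta$ is a sequential lifting of the rank inequality of $F$.*

*Proof.* Fix a stable set $\{f_1,\dots,f_{\beta-1}\}$ of $F$. For each vertex $v$ of $G$, create auxiliary vertices $v_1,\dots,v_{k-1}$, put $v_k=v$, and form the list
$$f_1,\dots,f_{\beta-1},v_1,\dots,v_k .$$
Two vertices are non-adjacent in $\tilde G$ if they are non-adjacent vertices of $F$, or non-adjacent vertices of $G$, or at most $\beta-1$ places apart in some list. All other pairs are adjacent.

A stable set that contains an auxiliary vertex lies within $\beta$ consecutive places of one list. A stable set that meets $G$ and has no auxiliary vertex consists of at most $k$ vertices of $G$ and some of the $\beta-k$ vertices $f_k,\dots,f_{\beta-1}$. Every other stable set lies in $F$. Hence $\alpha(\tilde G)=\beta$.

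For each $v$ in turn, lift $v_1,\dots,v_k$ in that order. Suppose that all earlier coefficients equal one. The next vertex forms a stable set with its $\beta-1$ predecessors in its list, so $\beta'\ge\beta-1$. Since $\alpha(\tilde G)=\beta$, equality holds, and the new coefficient is one. □

**Theorem 3.** *Let $F$ be a fixed graph with $\alpha(F)=\beta$. Consider the sequential liftings $c^Tx\le\beta$ of its rank inequality to graphs $\tilde G$ with at most $n$ vertices.*

*(i) If $\beta\le2$, all of them are valid for $\mathrm{RP}(\tilde G)$.*

*(ii) If $\beta=3$, all of them satisfy $c^Tx\le4+(4n)^{1/3}$ on $\mathrm{RP}(\tilde G)$.*

*(iii) If $\beta\ge3$ and $n$ is large, one of them has $c^Tx=\Omega(n^{1/3}/\log^3n)$ at some point of $\mathrm{GAP}(\tilde G)$. For any $\epsilon>0$, this improves to $\Omega(n^{1-\epsilon})$ when $\beta$ is large enough in terms of $\epsilon$.*

*Proof.* Part (i) follows from Proposition 1.

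In (ii), the vertices with coefficient two or three form a clique, so they contribute at most three by (2). The vertices with coefficient one induce a graph of stability number at most three, to which Theorem 1 applies.

For (iii), apply Lemma 4 with $k=3$ to the graph of Theorem 2 on $\lfloor(n-|V(F)|)/3\rfloor$ vertices, and pad the point with zeroes. The last statement follows in the same way from Proposition 2. □

In particular, the rounded psd inequalities imply every sequentially lifted 5-hole and odd antihole inequality. Every longer odd hole has facet-inducing sequential liftings that the gap inequalities do not imply, even to within a constant factor.

## 6. Conclusions

The lifting theorems of Giandomenico & Letchford [8] extend to all sequential liftings of a web or antiweb inequality exactly when the right hand side is at most two. For right hand side three, the worst violation is $n^{1/3}$ up to logarithmic factors.

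The upper bound uses only semidefiniteness, non-negativity and the inequalities on a clique and one further vertex that already appear in [8]. So, on graphs of stability number three, allowing arbitrary coefficients and passing to gap inequalities improves the worst-case bound by a factor of at most $O(\log^3n)$. The examples are asymptotic, and they say little about the value of these cutting planes on instances of practical size.

We leave open the correct power of the logarithm for stability number three, and the correct exponent for each fixed stability number greater than three.
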